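# A Short Proof of the Performance Lower Bound for Conservative Reward Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based offline reinforcement learning (RL) optimizes a policy in a model fitted to logged data. The CROP algorithm of Li et al. makes this model conservative by lowering the rewards of rare actions. Its main theorem bounds the return of the learned policy from below by that of the behavior policy, plus an estimated advantage, minus a slack. This study proves the theorem with one telescoping sum and one Cauchy–Schwarz inequality, under the original assumptions and with the original sampling and model error terms. The remaining term of the slack, which accounts for the reward penalty, is false as printed. We give a one-state counterexample and prove the bound with the correct term, which makes it an equality when the model is exact and all actions are observed.

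## I. Introduction

Offline RL learns from a fixed dataset, so a new policy cannot be tested before it is used. A natural requirement is that it should not be much worse than the policy that produced the data. CROP [1] pursues this goal by subtracting from each reward a penalty inversely proportional to the frequency of the action.

The resulting guarantee is the performance lower bound [1, Theorem IV.4]. Its proof has three steps. It compares two policies in an intermediate environment with true rewards and estimated transitions, moves to the true environment by a cited simulation lemma, and combines the estimates. A separate argument with Bellman operators shows that CROP underestimates returns [1, Theorem IV.2].

Both results follow at once if transition error is treated as part of the reward error. The contributions are as follows:

1. The lower bound receives a short proof that uses no external lemma. The underestimation theorem follows from the same estimate in one line.
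2. The penalty term in the slack of [1] is corrected. The printed formula is false, so no proof can recover it. Every other term is recovered unchanged.
3. A further consequence is a slack that does not depend on the learned policy.

Section II reviews earlier proofs, and Section III fixes the setting. Section IV contains the new proof. Section V shows that the correction is necessary. Sections VI and VII discuss the result and conclude.

## II. Related Work

**Safe policy improvement:** Guarantees relative to a baseline policy under an inaccurate model were studied by Petrik, Chow and Ghavamzadeh [2]. CQL [3] expresses sampling error through the divergence $D_{\rm CQL}$, and our Cauchy–Schwarz step is the one used there and in [1]. COMBO [4] gives a related guarantee for a mixture of empirical and learned models. We know of no proof of the CROP bound other than the argument in [1].

**Model error and pessimism:** The telescoping identity (5) below is known. It is a form of the simulation lemma [5], and it appears in Luo et al. [6] and in MOPO [7, Lemma 4.1]. Comparing two policies through a two-sided evaluation bound is also standard [7]–[9]. The device in Section VI, absorbing a square-root error into a regularizer, is used for $\chi^2$ regularization in [10].

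Our contribution is the reduction of the CROP analysis to these elementary steps, together with the correction. The proof differs from that of [1] in three ways:

- Reward and transition errors are added before any estimate is made. The intermediate environment disappears, and counts are converted to divergences once instead of twice.
- The penalty paid by the learned policy is kept exact. This removes the invalid step.
- One estimate gives both theorems, with no comparison of Bellman operators or their fixed points.

## III. Preliminaries

We use the tabular setting of [1]. The Markov decision process $(\mathcal S,\mathcal A,T,R,\mu_0,\gamma)$ is finite, with $|R|\le R_{\max}$ and $0\le\gamma<1$. Put $V_{\max}=R_{\max}/(1-\gamma)$. The dataset $D$ has counts $|D(s)|$ and $|D(s,a)|$. Its behavior policy is $\bar\pi(a|s)=|D(s,a)|/|D(s)|$, extended arbitrarily to unseen states. For $\beta\ge0$, the conservative reward on $D$ is

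$$
r=R-\beta p,\qquad p(s,a)=\frac{1}{|\mathcal A|\,\bar\pi(a|s)}.
$$

Let $(\bar T,\bar r)$ be the empirical estimates of $(T,r)$, and let $(\hat T,\hat r)$ be the learned ones.

**Assumption** ([1, Assumptions IV.1 and IV.2]). For all $(s,a)\in D$,

$$
|\bar r-r|\le\frac{C_r}{\sqrt{|D(s,a)|}},\quad
\|\bar T-T\|_1\le\frac{C_T}{\sqrt{|D(s,a)|}},\quad
|\hat r-\bar r|\le\epsilon_r,\quad
\|\hat T-\bar T\|_1\le\epsilon_T. \tag{1}
$$

In [1], the first two bounds hold with high probability. We argue deterministically on that event, so our conclusions hold with the same probability.

CROP evaluates policies with reward $\hat r$ and transitions $T_f=(1-f)\bar T+f\hat T$, where $f\in[0,1]$. Let $(s_t,a_t)$ be a trajectory generated by $\mu_0$, $\pi$ and $T_f$. Define

$$
\rho^\pi(s)=\sum_{t\ge0}\gamma^t\Pr(s_t=s),\qquad
F_\pi[g]=\mathbb E\sum_{t\ge0}\gamma^t g(s_t,a_t)=\sum_{s,a}\rho^\pi(s)\pi(a|s)g(s,a).
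$$

Terms of zero weight are omitted from all sums. The functional $F_\pi$ is linear and monotone, and $F_\pi[1]=1/(1-\gamma)$.

Write $J(\pi)$ for the true return and $\hat J(\pi)=F_\pi[\hat r]$ for the estimated return. In [1] these are $\mathbb E_{s,a}[Q^\pi]$ and $\mathbb E_{s,a}[\hat Q^\pi]$. Let $\pi^*$ maximize $\hat J$, so that

$$
\Delta_{\rm adv}=\hat J(\pi^*)-\hat J(\bar\pi)\ge0.
$$

To state the slack, set

$$
C=C_r+\gamma V_{\max}C_T,\qquad \epsilon=\epsilon_r+\gamma V_{\max}f\epsilon_T,
$$

$$
\chi_\pi(s)=\sum_a\frac{\pi(a|s)^2}{\bar\pi(a|s)}=D_{\rm CQL}(\pi,\bar\pi)(s)+1,\qquad
\Phi(\pi)=\sum_s\rho^\pi(s)\sqrt{\frac{|\mathcal A|\,\chi_\pi(s)}{|D(s)|}}.
$$

After terms are collected, the slack $\Delta_R+\Delta_P(\pi^*)+\Delta_P(\bar\pi)$ of [1] is the sum of an error term

$$
\delta_{\rm err}=C\,[\Phi(\pi^*)+\Phi(\bar\pi)]+\frac{2\epsilon}{1-\gamma} \tag{2}
$$

and a penalty term

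$$
\beta-\beta\sum_s\rho^{\pi^*}(s)\sqrt{\chi_{\pi^*}(s)\,\chi_{\pi_{\rm ran}}(s)}, \tag{3}
$$

where $\pi_{\rm ran}$ is the uniform policy. Here the symbol $d^\pi_{T_f}$ of [1] is read as $\rho^\pi$ in its Step 1 and as $(1-\gamma)\rho^\pi$ in its Step 2, as the identities in those steps require.

Call $\pi$ *covered* if every pair with $\rho^\pi(s)\pi(a|s)>0$ lies in $D$. Unless $\pi^*$ and $\bar\pi$ are covered, (2) contains a division by zero. Coverage of these two policies is therefore already implicit in [1].

## IV. Method

### A. Transition error as reward error

On $D$, define the combined error bound

$$
u(s,a)=\frac{C}{\sqrt{|D(s,a)|}}+\epsilon .
$$

The estimated return is the true return minus the accumulated penalty, up to the accumulated value of $u$.

**Theorem 1.** *Every covered policy $\pi$ satisfies*

$$
\left|\hat J(\pi)-J(\pi)+\beta F_\pi[p]\right|\le F_\pi[u]. \tag{4}
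$$

*Proof.* Let $V$ be the true value function of $\pi$, and write $(TV)(s,a)=\sum_{s'}T(s'|s,a)V(s')$. Since $|V|\le V_{\max}$, every model trajectory satisfies

$$
V(s_0)=\sum_{t\ge0}\gamma^t\,[V(s_t)-\gamma V(s_{t+1})].
$$

Take expectations. By the Bellman equation, $V(s_t)$ has the same mean as $(R+\gamma TV)(s_t,a_t)$. Since the trajectory follows $T_f$, $V(s_{t+1})$ has the same mean as $(T_fV)(s_t,a_t)$. Thus

$$
J(\pi)=F_\pi[R+\gamma(T-T_f)V]. \tag{5}
$$

As $R=r+\beta p$, the quantity inside the absolute value in (4) equals

$$
F_\pi[\hat r-r+\gamma(T_f-T)V].
$$

Now $T_f-T=(\bar T-T)+f(\hat T-\bar T)$, so (1) bounds the function in brackets by $u$ in absolute value. ∎

### B. Conservative evaluation

The first consequence is [1, Theorem IV.2], with a threshold that is the same for all policies.

**Theorem 2.** *If $\beta\ge|\mathcal A|(C+\epsilon)$, then $\hat J(\pi)\le J(\pi)$ for every covered $\pi$.*

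*Proof.* On $D$ we have $u\le C+\epsilon\le\beta p$, so (4) gives $\hat J(\pi)-J(\pi)\le F_\pi[u-\beta p]\le0$. ∎

### C. Performance lower bound

The second consequence is the main theorem.

**Theorem 3.** *If $\pi^*$ and $\bar\pi$ are covered, then*

$$
J(\pi^*)\ge J(\bar\pi)+\Delta_{\rm adv}-\delta,\qquad
\delta=\delta_{\rm err}+\frac{\beta}{1-\gamma}-\beta F_{\pi^*}[p]. \tag{6}
$$

*Proof.* Apply (4) to both policies and subtract:

$$
J(\pi^*)-J(\bar\pi)\ge\Delta_{\rm adv}-F_{\pi^*}[u-\beta p]-F_{\bar\pi}[u+\beta p]. \tag{7}
$$

Since $\sum_a\bar\pi(a|s)p(s,a)\le1$, we have $F_{\bar\pi}[p]\le1/(1-\gamma)$. For either policy, Cauchy–Schwarz gives

$$
\sum_a\frac{\pi(a|s)}{\sqrt{|D(s,a)|}}
=\frac1{\sqrt{|D(s)|}}\sum_a\frac{\pi(a|s)}{\sqrt{\bar\pi(a|s)}}
\le\sqrt{\frac{|\mathcal A|\,\chi_\pi(s)}{|D(s)|}},
$$

so $F_\pi[u]\le C\Phi(\pi)+\epsilon/(1-\gamma)$. Substituting into (7) gives (6). ∎

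The penalty term can also be expressed through $D_{\rm CQL}$, as in [1]. Since $\pi^*(a|s)\ge\pi^*(a|s)^2$,

$$
F_{\pi^*}[p]\ge\frac1{|\mathcal A|}\sum_s\rho^{\pi^*}(s)\left[D_{\rm CQL}(\pi^*,\bar\pi)(s)+1\right].
$$

The right side may replace $F_{\pi^*}[p]$ in (6), and nothing is lost when $\pi^*$ is deterministic.

## V. Examples

This section explains where our statements depart from [1]. The proofs above do not depend on it.

### A. Necessity of the correction

The printed term (3) differs from the penalty term in (6) in two places. First, it charges the behavior policy $\beta$, although the discounted total is $\beta/(1-\gamma)$ when all actions are observed. Second, its derivation uses the Cauchy–Schwarz inequality

$$
\sum_a\pi(a|s)p(s,a)\le\sqrt{\chi_\pi(s)\,\chi_{\pi_{\rm ran}}(s)} \tag{8}
$$

in the reverse direction.

Suppose that all pairs are observed and the four constants in (1) vanish. Then $u=0$ and $F_{\bar\pi}[p]=1/(1-\gamma)$, so Theorem 1 makes (6) an equality. No smaller slack is valid. By (8), the printed slack is smaller by at least $\beta\gamma/(1-\gamma)$. It therefore fails on every such instance with $\beta,\gamma>0$.

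For a concrete instance, take one state, two actions, $R=0$, $\bar\pi=(3/4,1/4)$, $\gamma=1/2$, $\beta=3$ and an exact model. Then $p=(2/3,2)$ and $\hat r=(-2,-6)$, so $\pi^*$ plays the first action. We obtain

$$
\hat J(\pi^*)=-4,\qquad \hat J(\bar\pi)=-6,\qquad \Delta_{\rm adv}=2,\qquad \chi_{\pi^*}=\chi_{\pi_{\rm ran}}=\tfrac43 .
$$

The true improvement is $0$, because all rewards vanish. Table I shows that both corrections are needed.

**Table I.** Claimed lower bounds on an improvement that equals $0$.

| Penalty term | $\delta$ | $\Delta_{\rm adv}-\delta$ |
|---|---|---|
| As printed, (3) | $3-8$ | $7$ |
| Only the discounting corrected | $6-8$ | $4$ |
| Only the use of (8) removed | $3-4$ | $3$ |
| Theorem 3 | $6-4$ | $0$ |

Normalizing $\rho^{\pi^*}$ in (3) to a probability distribution gives $\delta=-1$, which also fails. Requiring fixed positive $C_r$ and $C_T$ does not help either, since their contribution tends to zero as the dataset grows.

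### B. Ordering of conservatism

Theorem IV.3 of [1], which the lower bound does not use, asserts that less frequent actions are underestimated more when $\beta$ is large. We do not reprove it, because it fails without further hypotheses.

Add to the example a second absorbing state with zero reward and $\bar\pi=(1/2,1/2)$. Let $\pi$ always play the second action, and let $\beta>0$ be arbitrary. At the new state each action has frequency $1/2$, and $Q^\pi-\hat Q^\pi=2\beta$. At the original state the first action has the higher frequency $3/4$, yet its gap is $\beta(2/3+2)>2\beta$.

## VI. Discussion

The optimality of $\pi^*$ was used only for the sign of $\Delta_{\rm adv}$. Theorem 3 therefore holds with any covered policy in its place, including the output of an inexact optimizer.

Inequality (7) also shows what the penalty achieves: it offsets the sampling error of rare actions.

**Corollary 4.** *Let $m$ be the smallest positive state count, and put $\kappa=C\sqrt{|\mathcal A|/m}$. For $\beta>0$, Theorem 3 also holds with*

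$$
\delta=\frac{1}{1-\gamma}\left(\beta+\kappa+\frac{\kappa^2}{4\beta}+2\epsilon\right).
$$

*When $\beta=\kappa/2$, this equals $2(\kappa+\epsilon)/(1-\gamma)$.*

*Proof.* Since $1/|D(s,a)|=|\mathcal A|\,p(s,a)/|D(s)|$, we have $u\le\kappa\sqrt p+\epsilon$. Completing the square gives $u-\beta p\le\kappa^2/(4\beta)+\epsilon$. Under $\bar\pi(\cdot|s)$, the mean of $p$ is at most $1$, and hence so is the mean of $\sqrt p$. The mean of $u+\beta p$ is thus at most $\kappa+\epsilon+\beta$. Substitute both bounds into (7). ∎

Like the assumptions of [1], these results say nothing about policies that leave the support of the data.

## VII. Conclusion

The performance lower bound and the underestimation theorem of CROP both follow from one two-sided estimate, obtained by telescoping the true value function along model trajectories. The assumptions and error terms are those of the original analysis. The only change to the bound is in its penalty term, where the printed expression is false and the replacement is attained by exact models with all actions observed.
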